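# Bayesian Decisions over Sequences: Compromise and Bounded Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhardwaj and Chatterjee show that a decision maker who stops on every infinite sequence stops within a bounded time. We ask when optimal Bayesian sampling has this property. Draws from a finite set are i.i.d. with an unknown distribution and have a constant cost. The prior is arbitrary, except that strictly positive distributions are dense in its support. The answer turns on whether the support contains, for any two members $p$ and $q$, a member $r\ge\sqrt{pq}$. For each prior, this condition is necessary and sufficient for sampling to end, in every decision problem, on every sequence whose frequencies have a strictly positive limit point. Its strict form is necessary and sufficient for bounded stopping in every problem under all priors with the given support. The strict form is also exact for each single prior on a log-concave parametric family whose density is bounded away from zero and infinity. With such a prior on a causal graph, stopping is bounded in every problem if and only if the graph is perfect.

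**Keywords:** stopping rules, sequential sampling, truncation, Bayesian learning

**JEL Classification Numbers:** C11, C44, D01, D83

## 1. Introduction

To study decision makers who choose when to stop looking, Bhardwaj and Chatterjee (2026) replace the finite lists of Rubinstein and Salant (2006) with infinite sequences. Their decision maker (DM) must stop on every sequence. Their Reduction Lemma shows that she then stops within a bounded time, and their results on automata and testability follow from this bound.

Whether an optimizing DM meets the requirement is a separate question. She need not. A Bayesian who tests two simple hypotheses at a small cost samples forever if the evidence stays balanced. Bhardwaj and Chatterjee suggest that imperfect knowledge of the environment can force her to stop, as it does in the search model of Rothschild (1974). Statisticians know this question as the problem of when a Bayes sequential procedure is *truncated*, and sufficient conditions go back to Wald (1950) and Ray (1965).

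We give necessary and sufficient conditions. Our DM observes conditionally i.i.d. draws from a finite set at a constant cost. She then takes one of finitely many decisions, whose bounded payoff depends on the unknown distribution. We call the support of her prior her *model*, and we assume that strictly positive distributions are dense in it. Her prior is *decisive* if she stops on every sequence, whatever the payoffs and the cost.

A model satisfies *Compromise* if, for any two hypotheses $p,q$ in it, it contains a hypothesis $r$ with

$$r(x)\ge\sqrt{p(x)q(x)}\quad\text{for every alternative }x.$$

It satisfies *Strict Compromise* if the inequalities can all be made strict when $p\ne q$. These conditions give three characterizations.

1. Under any one prior, the DM stops in every problem on every sequence whose frequencies have a strictly positive limit point if and only if her model satisfies Compromise (Theorem 1). In particular, if Compromise fails, no prior on the model is decisive.
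2. All priors on a model are decisive if and only if it satisfies Strict Compromise. The bound on the stopping time then depends only on the prior and the cost (Theorem 2).
3. On a log-concave parametric family, a prior with density bounded away from zero and infinity is decisive if and only if the model satisfies Strict Compromise (Theorem 3).

A DM with a log-linear model therefore always stops. A DM with a disconnected model fails to stop in some problem, however she spreads her prior. A DM with a causal graph and a density as in the third result always stops exactly when any two direct causes of a variable are linked. We also give criteria for a single problem with continuous payoffs, and bounds on the tail of its decision time (Theorem 4).

The support does not settle one case. If Compromise holds and Strict Compromise fails, decisive and non-decisive priors can have the same support (Proposition 1). We do not classify all individual priors in this case.

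The sufficiency halves of these results rest on known facts about the concentration of posteriors. The main contribution is necessity for an arbitrary prior. If Compromise fails, two hypotheses fit some frequency equally well, but data with that frequency need not leave the DM in doubt. Her prior may be much thinner near one of them, and a correction in its favor may pass the lead to a third hypothesis. Moreover, her doubt must last through every date, because one moment of confidence ends the sampling. We construct a sequence that achieves this by rounding a gradient flow of the log marginal likelihood. We call the result the Stalling Lemma.

Section 2 describes the setup and proves the Stalling Lemma. Section 3 proves the first two characterizations. Section 4 treats parametric models, and Section 5 treats a given decision problem. Section 6 discusses earlier work and concludes.

## 2. Setup and the Stalling Lemma

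Let $X$ be a finite set of at least two alternatives. A *sequence* is an element $S$ of $X^{\mathbb N}$, a *segment* is a finite, possibly empty, string of alternatives, and $S|_k$ is the initial segment of length $k$. Let $\Delta$ be the set of distributions on $X$. An element of $\Delta$ is *positive* if all its coordinates are.

A *model* is a nonempty closed set $\Theta\subseteq\Delta$ in which the positive elements are dense. Its elements are *hypotheses*. A *belief* is a Borel probability measure on $\Theta$. Beliefs carry the weak topology, in which they form a compact metrizable space. A *prior on $\Theta$* is a belief whose support is $\Theta$.

For $n\in\mathbb R_+^X$, write $|n|=\sum_x n_x$ and $p^n=\prod_x p(x)^{n_x}$, with $0^0=1$. Given a prior $\mu$, define

$$\Lambda(n)=\log\int p^n\,d\mu(p),\qquad d\mu_n(p)=e^{-\Lambda(n)}p^n\,d\mu(p).$$

Draws are i.i.d. given $p$, so $\mu_n$ is the posterior after a segment with count vector $n$. Every segment has positive prior probability. Logarithms, square roots and inequalities of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones.

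### 2.1 Plans and decisive priors

A *problem* consists of a finite set $Y$ of decisions, a Borel payoff $u:Y\times\Theta\to[0,1]$, and a cost $c\in(0,1]$. A *plan* specifies, at each segment it reaches, whether to draw again or to stop with a decision. Its stopping time is $\tau$. Its value is $\mathbb E[u(y,p)-c\tau]$, where $y$ is the decision taken; the value is $-\infty$ if $\mathbb E\tau=\infty$. Optimal plans exist (Arrow, Blackwell and Girshick, 1949).

**Definition 1.** A prior is *decisive* if, in every problem, every optimal plan stops on every sequence.

A plan that stops on every sequence has bounded $\tau$. This is the Reduction Lemma, or equivalently König's lemma applied to the tree of reached segments. Conversely, suppose an optimal plan never stops on $S$. After each $S|_k$ it can still end with at least two different decisions, since otherwise stopping at once would be better. No initial segment of $S$ therefore determines the decision. So Definition 1 says exactly that optimal behavior is always a stopping rule in the sense of Bhardwaj and Chatterjee.

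A belief *forces stopping* if the best immediate decision is strictly better than every plan that draws. It *forces sampling* if that decision is strictly worse than some plan. Since all segments have positive probability, an optimal plan obeys these comparisons at every segment it reaches.

We use two measures of uncertainty. The *dispersion* of a belief $\nu$ with mean $\bar p$ is

$$D(\nu)=\int\|p-\bar p\|_{TV}\,d\nu(p).$$

It is continuous and vanishes at point masses. For continuous $u$, let $h(y,p)=\max_{y'}u(y',p)-u(y,p)$. The *doubt* at $\nu$ is the value of perfect information,

$$R(\nu)=\min_y\int h(y,p)\,d\nu(p).$$

**Lemma 1.**

(a) *If $D(\nu)\le c^3/8$, then $\nu$ forces stopping in every problem with cost $c$.*

(b) *Let $u$ be continuous. If $R(\nu)<c$, then $\nu$ forces stopping.*

(c) *Let $u$ be continuous and $\varepsilon>0$. For all sufficiently small $c$, every belief with $R(\nu)\ge\varepsilon$ forces sampling.*

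For a frequency $f\in\Delta$, let $B(f)=\arg\max_{p\in\Theta}p^f$ be its set of *best fits*. This set is nonempty and compact. The maximum is positive, so the best fits of a positive frequency are positive.

**Lemma 2.**

(a) *For each positive $r\in\Theta$, we have $\Lambda(n)\ge n\cdot\log r-o(|n|)$ as $|n|\to\infty$.*

(b) *If $|n_k|\to\infty$ and $n_k/|n_k|\to f$, every limit point of $\mu_{n_k}$ is concentrated on $B(f)$.*

Both lemmas use standard arguments and are proved in the appendix.

A bounded amount of additional data has a limited effect on doubt. For $b\in\mathbb R_+^X$, define the continuous function

$$R_b(\nu)=\min_y\int h(y,p)\,p^b\,d\nu(p).$$

If $0\le s\le b$, then $p^b\le p^s\le1$. The density of $\mu_{n+s}$ with respect to $\mu_n$ is therefore at least $p^b$, and

$$R(\mu_{n+s})\ge R_b(\mu_n).\tag{1}$$

### 2.2 The Stalling Lemma

Let $\lambda(\nu)=\int\log p\,d\nu(p)\in[-\infty,0]^X$ be the vector of expected log-likelihoods. Each coordinate is upper semicontinuous in $\nu$. For a positive frequency $f$ and a point $\ell$ in the convex hull of $\{\log p:p\in B(f)\}$, define the nonempty set

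$$\mathcal K(f,\ell)=\{\nu:\ \nu(B(f))=1,\ \lambda(\nu)=\ell\}.$$

This set does not depend on the prior.

**Lemma 3 (Stalling Lemma).** *Let $f$ and $\ell$ be as above. Suppose $u$ is continuous and $R>0$ on $\mathcal K(f,\ell)$. For every prior $\mu$ on $\Theta$ there is a sequence $S$ such that, for every integer $L\ge1$, the count vectors $m_k$ of $S|_k$ satisfy:*

(i) *for all large $k$, each coordinate of $m_{k+L}-m_k-Lf$ has absolute value at most $2|X|+2$;*

(ii) $\inf\{R(\mu_{m_k+s}):k\ge0,\ s\in\{0,\dots,L\}^X\}>0$.

*In particular, the frequencies of $S$ converge to $f$, and for all sufficiently small $c$ no optimal plan stops on $S$.*

*Proof.* We construct a path of real count vectors, find its limiting beliefs, and then round it.

*Step 1: The path.* On the open orthant, $e^\Lambda$ is a Laplace transform in the interior of its domain. Hence $\Lambda$ is smooth there. Its gradient is $\lambda(\mu_n)\le0$. Its Hessian is the covariance matrix of $\log p$ under $\mu_n$, which is positive semidefinite.

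Since $f$ is positive, we can choose $a>0$ such that $z:=\ell+af\ge\mathbf 1$. Consider

$$\dot n(t)=z-\nabla\Lambda(n(t)),\qquad n(0)=\mathbf 1.\tag{2}$$

We have $\dot n\ge\mathbf 1$. In the Euclidean norm,

$$\frac{d}{dt}\|\dot n\|^2=-2\,\dot n^\top\nabla^2\Lambda(n)\,\dot n\le0.$$

The solution therefore stays in the open orthant and exists for all $t\ge0$. With $C=\|\dot n(0)\|$, it satisfies $\mathbf 1\le\dot n\le C\mathbf 1$. Its speed decreases to a limit $v>0$, so $\|n(t)\|\le vt+o(t)$.

The vector $\ell$ is a finite convex combination of logarithms of positive hypotheses. Lemma 2(a) thus gives $\Lambda(n(t))\ge\ell\cdot n(t)-o(t)$. The derivative of $z\cdot n(t)-\Lambda(n(t))$ is $\|\dot n\|^2\ge v^2$. Hence

$$v^2t\le z\cdot n(t)-\Lambda(n(t))+O(1)\le af\cdot n(t)+o(t)\le a\|f\|vt+o(t),$$

and so $v\le a\|f\|$.

Every $p\in\Theta$ satisfies $f\cdot\log p\le f\cdot\ell$, with equality on $B(f)$. Thus $f\cdot\nabla\Lambda\le f\cdot\ell$, and (2) gives $f\cdot\dot n\ge a\|f\|^2$. Consequently,

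$$\|\dot n-af\|^2\le\|\dot n\|^2-a^2\|f\|^2\longrightarrow v^2-a^2\|f\|^2\le0.$$

We conclude that

$$\dot n(t)\to af\qquad\text{and}\qquad\lambda(\mu_{n(t)})=z-\dot n(t)\to\ell.\tag{3}$$

*Step 2: The limiting beliefs.* Let $\nu$ be a limit point of $\mu_{n(t)}$ as $t\to\infty$. By (3), $n(t)/|n(t)|\to f$, so Lemma 2(b) gives $\nu(B(f))=1$. It follows that $f\cdot\lambda(\nu)=f\cdot\ell$. Upper semicontinuity and (3) give $\lambda(\nu)\ge\ell$. Since $f$ is positive, $\lambda(\nu)=\ell$, and $\nu\in\mathcal K(f,\ell)$.

All members of $B(f)$ are positive, so $R(\nu)>0$ implies $R_b(\nu)>0$ for every $b$. The space of beliefs is compact and $R_b$ is continuous. Therefore

$$\liminf_{t\to\infty}R_b(\mu_{n(t)})>0\quad\text{for every }b\in\mathbb R_+^X.\tag{4}$$

*Step 3: Rounding.* Write down $x$ at each time $t\ge0$ at which $n_x(t)$ is an integer, breaking ties in a fixed order. This defines $S$. If its $k$th entry is written at time $t_k$, then $t_k\to\infty$ and

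$$n(t_k)-\mathbf 1\le m_k\le n(t_k).\tag{5}$$

Fix $L$ and let $d_k=t_{k+L}-t_k$. By (5), $m_{k+L}-m_k$ is within $1$ of $n(t_{k+L})-n(t_k)$ in each coordinate. Since $\dot n\ge\mathbf 1$, this gives $d_k\le L+1$. By (3), for large $k$ the vector $m_{k+L}-m_k$ is then within $2$ of $ad_kf$ in each coordinate. Summing coordinates gives $|L-ad_k|\le2|X|$, and (i) follows.

For $t_k\ge1$, (5) and the bounds on $\dot n$ give $0\le m_k-n(t_k-1)\le C\mathbf 1$. Take $b=(C+L)\mathbf 1$. By (1),

$$R(\mu_{m_k+s})\ge R_b(\mu_{n(t_k-1)})\quad\text{for all }s\in\{0,\dots,L\}^X.$$

By (4), the right side is bounded away from zero for large $k$.

Only finitely many pairs $(k,s)$ remain, and each has positive doubt. Indeed, since $R>0$ on $\mathcal K(f,\ell)$, every decision is suboptimal at some member of $B(f)$. That member is positive, so all its neighborhoods have positive probability under every posterior. This proves (ii).

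The last sentence of the lemma follows from (i), by taking $L$ large, and from (ii) with Lemma 1(c). ∎

### 2.3 Some remarks

Equation (2) is a feedback rule. It supplies alternatives in the proportions $f$, and supplies more of $x$ when the DM's expected log-likelihood of $x$ is below the target $\ell_x$. The term $af$ makes every count increase, which is what allows the path to be read as a sequence.

The proof needs no estimate of how much prior mass lies near any hypothesis. It also does not need the posterior to converge. It holds one vector of posterior moments near a target that is incompatible with confidence in any decision.

## 3. Compromise and Bounded Stopping

### 3.1 Two conditions on models

**Compromise:** For all $p,q\in\Theta$ there is $r\in\Theta$ such that $r(x)\ge\sqrt{p(x)q(x)}$ for all $x\in X$.

**Strict Compromise:** For all distinct $p,q\in\Theta$ there is $r\in\Theta$ such that $r(x)>\sqrt{p(x)q(x)}$ for all $x\in X$.

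On every segment, the log-likelihood of such an $r$ is at least the average of those of $p$ and $q$. There is room for $r$ in $\Delta$ because $\sum_x\sqrt{p(x)q(x)}<1$ when $p\ne q$. For example, suppose $p$ and $q$ are coins that land heads with probabilities $0.2$ and $0.8$. A compromise is any coin whose probability lies in $[0.4,0.6]$.

**Lemma 4.**

(a) *A model satisfies Compromise if and only if every positive frequency has a unique best fit.*

(b) *A model satisfies Strict Compromise if and only if every frequency has a unique best fit.*

*Proof.* Let $p\ne q$ belong to $B(f)$. If $r>\sqrt{pq}$ in every coordinate, then $r^f>\sqrt{p^fq^f}=p^f$, which is impossible. If $r\ge\sqrt{pq}$, the inequality is strict in some coordinate, and the same contradiction follows when $f$ is positive. This proves both "only if" statements.

Suppose that positive frequencies have unique best fits. Take positive $p,q\in\Theta$, put $\ell=\log\sqrt{pq}$, and fix $\beta>0$. The function

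$$H(\nu)=\sum_x\exp\big(\beta(\ell_x-\lambda_x(\nu))\big)$$

is lower semicontinuous and equals $|X|$ at $\frac12(\delta_p+\delta_q)$. It has a minimizer $\nu$, at which $H\le|X|$ and $\lambda(\nu)$ is finite. Let $f$ be the positive frequency proportional to the summands of $H(\nu)$.

Moving $\nu$ toward $\delta_r$ cannot lower $H$. Differentiating gives $f\cdot\log r\le f\cdot\lambda(\nu)$ for positive $r\in\Theta$. For other $r$ the left side is $-\infty$. The right side is the $\nu$-average of the left side, so $\nu$ is concentrated on $B(f)$. Hence $\nu$ is a point mass at some $r_\beta$, and $H(\nu)\le|X|$ gives

$$r_\beta\ge|X|^{-1/\beta}\sqrt{pq}.$$

A limit point as $\beta\to\infty$ is a compromise between $p$ and $q$. Density and compactness extend the conclusion to all $p,q\in\Theta$. This proves (a).

Now suppose that all frequencies have unique best fits, so that Compromise holds. Take $p\ne q$ and let $F=\{x:p(x)q(x)>0\}$. If $F$ is empty, any positive $r$ is a strict compromise. Otherwise, consider

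$$A=\{\xi\in\mathbb R^F:\text{ some }r\in\Theta\text{ has }e^{\xi_x}<r(x)\text{ for all }x\in F\}.$$

This set is nonempty, open and closed under lowering coordinates. By Compromise it contains the midpoint of any two of its points, so it is convex.

Let $\ell$ be the restriction of $\log\sqrt{pq}$ to $F$. If $\ell\notin A$, separation gives a distribution $f$ on $F$ with $f\cdot\xi\le f\cdot\ell$ for all $\xi\in A$. Then $r^f\le\sqrt{p^fq^f}$ for all positive $r\in\Theta$, and by density for all $r\in\Theta$. Taking $r=p$ and $r=q$ gives $p^f=q^f$, so both are best fits. This is a contradiction.

Thus some $r$ exceeds $\sqrt{pq}$ on $F$. A nearby positive hypothesis exceeds it on all of $X$. ∎

### 3.2 The characterizations

**Definition 2.** A sequence is *diverse* if the empirical frequencies of its initial segments have a positive limit point.

**Theorem 1.** *Let $\mu$ be any prior on a model $\Theta$. The following are equivalent.*

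(i) *In every problem, every optimal plan stops on every diverse sequence.*

(ii) *$\Theta$ satisfies Compromise.*

*If Compromise fails, there is a payoff with $Y=X$, affine in the hypothesis and independent of $\mu$, with the following property: on some sequence with a positive limiting frequency, no optimal plan stops at any sufficiently small cost.*

*Proof.* Assume (ii), and let $f$ be a positive limit point of the frequencies of $S$. By Lemmas 2(b) and 4(a), a subsequence of the posteriors along $S$ converges to a point mass. By Lemma 1(a), one of these posteriors forces stopping.

Suppose (ii) fails. By Lemma 4(a), some positive $f$ has distinct best fits $p$ and $q$. As shown at the start of that lemma's proof, no $r\in\Theta$ satisfies $r\ge\sqrt{pq}$. Put $\ell=\log\sqrt{pq}$ and $Y=X$, and define

$$u(x,r)=1-\kappa\,\frac{r(x)}{\sqrt{p(x)q(x)}},\qquad\kappa=\min_x\sqrt{p(x)q(x)}.$$

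If $x$ is optimal at $r$, it minimizes the displayed ratio, and therefore $\log r(x)<\ell_x$.

If $R(\nu)=0$, one decision $x$ is optimal $\nu$-almost everywhere. Then $\lambda_x(\nu)<\ell_x$, so $\nu\notin\mathcal K(f,\ell)$. Hence $R>0$ on $\mathcal K(f,\ell)$, and the Stalling Lemma gives the required sequence. ∎

The problem in this proof is a simple one. The DM names an alternative and pays a fine, which depends on the alternative, if it appears on the next draw. If she stops on every diverse sequence in all problems of this form, she does so in every problem.

For frequencies that are not positive we use a simpler construction, which requires an assumption on the prior.

**Lemma 5.** *Let $f\in\Delta$, let $P\subseteq B(f)$ be finite, and let $u$ be a continuous payoff for which no decision is optimal throughout $P$. Suppose that*

$$\inf_{t\ge0}\mu_{tf}(U)>0\quad\text{for every neighborhood }U\text{ of every point of }P.\tag{6}$$

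*Then there is a sequence on which no optimal plan stops at any sufficiently small cost. Condition (6) holds if $\mu$ has an atom at each point of $P$.*

*Proof.* Let $b$ be the indicator vector of the support of $f$. For each $x$ in that support, write down $x$ at every time $t\ge0$ at which $tf(x)$ is an integer. If the $k$th entry is written at $t_k$, with $t_0=0$, the counts satisfy $0\le m_k-t_kf\le b$. By (1), $R(\mu_{m_k})\ge R_b(\mu_{t_kf})$.

For each $y$, the continuous function $h(y,p)p^b$ is positive at some point of $P$. By (6), $R_b(\mu_{tf})$ is bounded away from zero, and Lemma 1(c) applies. Finally, $\mu_{tf}(\{p\})\ge\mu(\{p\})$ for $p\in B(f)$, which proves the last claim. ∎

Any two distinct hypotheses can be given opposite optimal decisions by a continuous payoff. So a prior is not decisive if (6) holds for two distinct best fits of one frequency.

**Theorem 2.** *For a model $\Theta$, the following are equivalent.*

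(i) *$\Theta$ satisfies Strict Compromise.*

(ii) *For every prior $\mu$ on $\Theta$ and every cost $c$, there is $N(\mu,c)<\infty$ such that every optimal plan of every problem with cost $c$ stops within $N(\mu,c)$ draws.*

(iii) *Every prior on $\Theta$ is decisive.*

*If these fail, every prior on $\Theta$ is a limit in total variation of non-decisive priors on $\Theta$.*

*Proof.* Assume (i). Any sequence of count vectors with $|n_k|\to\infty$ has a subsequence whose frequencies converge. By Lemmas 2(b) and 4(b), the posteriors along it converge to a point mass. Thus $D(\mu_n)\to0$ as $|n|\to\infty$, and Lemma 1(a) gives (ii). Clearly (ii) implies (iii).

If (i) fails, some frequency has distinct best fits $p$ and $q$. By Lemma 5, the prior $(1-\varepsilon)\mu+\frac\varepsilon2(\delta_p+\delta_q)$ is not decisive, for any prior $\mu$ and any $\varepsilon\in(0,1)$. ∎

Under Strict Compromise, every optimal plan is thus a finite decision tree and can be implemented by a finite automaton. The next result, proved in the appendix, shows that the difference between the two conditions cannot be removed.

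**Proposition 1.** *Let $X=\{1,2,3\}$. The model $\{p\in\Delta:p(1)\le1/2\}$ satisfies Compromise and violates Strict Compromise. It has both a decisive prior and a non-decisive prior.*

## 4. Parametric Models and Causal Graphs

For a standard class of priors, Strict Compromise characterizes decisiveness prior by prior.

**Definition 3.** A *log-concave family* is a continuous map $w\mapsto p_w$ into $\Delta$ from a compact convex set $W\subset\mathbb R^d$ with nonempty interior, such that each $w\mapsto p_w(x)$ is log-concave and is positive on the interior of $W$. A *regular prior* on the family is the image of a density on $W$ that is bounded away from zero and infinity.

The support of a regular prior is the model $\{p_w:w\in W\}$.

**Theorem 3.** *A regular prior on a log-concave family is decisive if and only if its support satisfies Strict Compromise.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, by Lemmas 4(b) and 5 it is enough to verify (6) at every best fit $p_{w_0}\in B(f)$.

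Let $U$ be a neighborhood of $p_{w_0}$. Choose $\varepsilon\in(0,1)$ so small that the contraction $T(w)=(1-\varepsilon)w_0+\varepsilon w$ has $p_{T(w)}\in U$ for all $w\in W$. By log-concavity and the optimality of $w_0$,

$$p_{T(w)}^f\ge(p_{w_0}^f)^{1-\varepsilon}(p_w^f)^\varepsilon\ge p_w^f.$$

Therefore, for all $t\ge0$,

$$\int_{T(W)}p_w^{tf}\,dw=\varepsilon^d\int_Wp_{T(w)}^{tf}\,dw\ge\varepsilon^d\int_Wp_w^{tf}\,dw.$$

If the prior density lies between $\alpha>0$ and $\beta$, this gives $\mu_{tf}(U)\ge\varepsilon^d\alpha/\beta$. ∎

The conditions can be checked directly in familiar models. Call a model *log-linear* if it is the closure of a set of positive hypotheses that is closed under normalized geometric means. Examples are $\Delta$ itself, the model of independent attributes, and the closure of a logit family with a convex set of coefficients.

**Proposition 2.**

(a) *Every prior on a log-linear model is decisive.*

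(b) *Every convex model satisfies Compromise.*

(c) *No prior on a disconnected model is decisive. If $|X|=2$, a prior on a model is decisive if and only if the model is an interval.*

(d) *Let $X=\{1,\dots,m\}^2$ with $m\ge3$, and let $\Theta$ consist of all mixtures of two product distributions. No prior on $\Theta$ is decisive.*

The proof is in the appendix. By (a) and (d), a DM who regards two such attributes as independent always stops. If she also allows for a hidden binary type, she fails to stop in some problem. Enlarging the set of possibilities she considers can thus destroy bounded stopping.

We turn to subjective causal models in the sense of Spiegler (2016). Let $X=X_1\times\dots\times X_m$, where each $X_i$ is finite and contains $0$ and $1$. Let $G$ be a directed acyclic graph on $\{1,\dots,m\}$. Its model consists of the distributions

$$p_w(x)=\prod_iw_i(x_i\mid x_{\mathrm{pa}(i)}),$$

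where $\mathrm{pa}(i)$ is the set of parents of $i$. The tables $w$ range over a product of simplices, viewed in its affine hull. This is a log-concave family. The graph is *perfect* if any two parents of a node are adjacent.

**Proposition 3.** *A regular prior on the model of $G$ is decisive if and only if $G$ is perfect. If $G$ is perfect, every prior on its model is decisive.*

*Proof.* If $G$ is perfect, a distribution factorizes according to $G$ if and only if it factorizes over the cliques of the underlying undirected graph (Lauritzen, 1996, Chapter 3). Normalized geometric means of positive distributions preserve the latter property. The model is therefore log-linear, and Proposition 2(a) applies.

Otherwise, some node $k$ has non-adjacent parents $i$ and $j$. Let $x^0$ be the all-zero alternative, and let $x^1$ have ones at $i$ and $j$ and zeros elsewhere. The parents of $i$ and of $j$ are zero in both alternatives. In the product $r(x^0)r(x^1)$, each of these two nodes thus contributes a factor of at most $1/4$. So every hypothesis $r$ satisfies $r(x^0)r(x^1)\le1/16$.

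Under $p$, let $x_i$ and $x_j$ be independent fair bits, and let all other variables be zero. Let $q$ be the same, except that $x_k=1$ when $(x_i,x_j)=(1,0)$. These are distinct hypotheses, and each gives probability $1/4$ to both $x^0$ and $x^1$. They have no strict compromise, and Theorem 3 applies. ∎

For example, with a regular prior, a DM who believes in the chain $1\to2\to3$ stops on every sequence in every problem. A DM who believes in $1\to2\leftarrow3$ does not.

## 5. Given Problems and Decision Times

So far we have considered all payoffs at once. Now fix a finite $Y$ and a continuous $u$.

**Definition 4.** A frequency $f$ is *contested* if no decision is optimal at every member of $B(f)$. It is *firmly contested* if it is contested and positive, and at least one of the following holds:

- each member of $B(f)$ has a unique optimal decision;
- the vectors $\log p$, for $p\in B(f)$, are affinely independent.

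We also consider the decision time when the draws actually come from a positive distribution $g$, which need not belong to $\Theta$. Write $\mathbb P_g$ for their law and $\mathrm{KL}$ for relative entropy. Let $I(g)$ be the infimum of $\mathrm{KL}(f\|g)$ over contested $f$, and $I^\circ(g)$ the infimum over firmly contested $f$, with $\inf\varnothing=\infty$.

**Theorem 4.** *Fix a model and a continuous payoff.*

(a) *All optimal plans are bounded, for every prior and every cost, if and only if no frequency is contested.*

(b) *If $f$ is firmly contested, then for every prior there is a sequence with limiting frequency $f$ on which no optimal plan stops at any sufficiently small cost.*

(c) *Fix any prior and a positive $g$, and let $\tau_c$ be the stopping time of an optimal plan at cost $c$. Then*

$$\limsup_{k\to\infty}\frac1k\log\mathbb P_g(\tau_c>k)\le-I(g)\quad\text{for every }c,$$

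$$\liminf_{c\to0}\ \liminf_{k\to\infty}\frac1k\log\mathbb P_g(\tau_c>k)\ge-I^\circ(g).$$

The proof is in the appendix. Part (c) shows that a failure to stop on some sequence is visible in the distribution of decision times. When the firmly contested frequencies are dense among the contested ones, the bounds agree. They then give the limiting decay rate for small costs, and this rate is the same for all priors on the model.

Bhardwaj and Chatterjee also suggest that regret minimization and ambiguity aversion would reinforce stopping on every sequence. The following example shows that they can have the opposite effect.

**Example 1.** Let $X=Y=\{0,1\}$, $\Theta=\Delta$, $u(y,p)=p(y)$ and $c=1/100$. Every prior on $\Theta$ is decisive by Proposition 2(a). However, a DM who commits to a plan minimizing her maximum regret over $\Theta$ never stops on $0,1,0,1,\dots$. The calculation is in the appendix. With the payoff $1-h(y,p)$, the same holds for a maxmin DM with commitment.

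## 6. Related Literature and Concluding Remarks

Sufficient conditions for the truncation of Bayes procedures appear in Wald (1950) and Sobel (1953), and Ray (1965) sharpened the resulting bounds. The closest earlier result known to us is that of Gonçalves (2022). He obtains bounded stopping for priors with full support on $\Delta$ from the uniform consistency theorem of Diaconis and Freedman (1990). This corresponds to the case $\Theta=\Delta$ of the sufficiency part of Theorem 2. In a diffusion model, Fudenberg, Strack and Strzalecki (2018) contrast the constant stopping boundary of a two-point prior with the shrinking boundary of a Gaussian prior.

Berk (1966) showed that posteriors concentrate on the best fits and may oscillate among them. Fudenberg, Lanzani and Strack (2023) prove pathwise concentration bounds without full support. Lemma 2 is a qualitative form of these results. Oscillation does not prevent stopping, since an oscillating posterior may pass close to a point mass. The Stalling Lemma provides a sequence along which doubt stays bounded away from zero at every date.

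Step 1 of the Stalling Lemma is an instance of a known principle: along the gradient flow of a convex function that is unbounded below, the gradient converges to the point of least norm in the closure of its range. See Hirai and Sakabe (2024) and, for contractions, Pazy (1971). What we add is the choice of a flow that has the required target and increasing coordinates, and its use for stopping.

Lemma 4 is related to the Bunt–Motzkin theorem on unique nearest points and to its versions for Bregman distances (Bauschke et al., 2009). Its first part uses the idea of approximating efficient points by maximizers of positive linear functions (Arrow, Barankin and Blackwell, 1953). Links between convexity and unique best fits also appear in van Erven et al. (2015). The form of the solution in Example 1 is classical for diffusions; see DeGroot (1960) and Adusumilli (2022).

We have shown that, for a Bayesian who samples i.i.d. draws at a constant cost, stopping on every sequence is governed by the shape of her model. It holds under Strict Compromise and fails without Compromise, whatever her prior. Between these conditions, we have settled the question for regular priors on log-concave families, and a classification of all priors remains open. Our results also do not cover payoffs that depend on the observed offers, as in Rothschild (1974), or hypotheses with serial dependence.

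## Appendix: Omitted Proofs

### Proof of Lemma 1

(a) Let $V=\max_y\int u(y,p)\,d\nu\ge0$. Suppose a plan with $\tau\ge1$ has value at least $V$. Then $\mathbb E\tau\le1/c$. For $T=\lceil2/c^2\rceil\le3/c^2$, Markov's inequality gives $\mathbb P(\tau>T)\le c/2$.

The joint law of $p$ and the first $T$ draws is within $TD(\nu)$ in total variation of $\nu\otimes\bar p^{\otimes T}$. Under the latter law the draws are independent of $p$, so the expectation of $u(y,p)\mathbf 1_{\{\tau\le T\}}$ is at most $V$. The plan's actual value is therefore at most

$$V+TD(\nu)+\frac c2-c\le V-\frac c8,$$

a contradiction.

(b) No plan improves the expected payoff from the decision by more than $R(\nu)$. A plan that draws pays at least $c$.

(c) Draw $T$ times, find a hypothesis nearest to the empirical frequency, and take a decision optimal for it. By Chebyshev's inequality and the uniform continuity of $u$, we can choose $T$ so that the expected value of $h$ is below $\varepsilon/2$ under every hypothesis. If $R(\nu)\ge\varepsilon$ and $c<\varepsilon/(2T)$, this plan is strictly better than stopping. ∎

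### Proof of Lemma 2

(a) For $\varepsilon>0$, the set $U_\varepsilon=\{p\in\Theta:p>e^{-\varepsilon}r\}$ is a neighborhood of $r$, so it has positive prior probability. The claim follows from

$$\Lambda(n)\ge n\cdot\log r-\varepsilon|n|+\log\mu(U_\varepsilon).$$

(b) Let $U\ne\Theta$ be an open neighborhood of $B(f)$, and put $\gamma=\max_{p\in\Theta\setminus U}p^f$. By density, some positive $r\in\Theta$ has $r^f>\gamma$.

The function $(s,t)\mapsto s^t$ is upper semicontinuous on $[0,1]^2$, so $(p,f')\mapsto p^{f'}$ is upper semicontinuous on $\Delta\times\Delta$. With $f_k=n_k/|n_k|$, compactness gives $\limsup_k\max_{p\in\Theta\setminus U}p^{f_k}\le\gamma$. Together with (a), this yields

$$\limsup_k\ \mu_{n_k}(\Theta\setminus U)^{1/|n_k|}\le\gamma/r^f<1.$$

Thus $\mu_{n_k}(U)\to1$ for every open neighborhood $U$ of $B(f)$, which proves the claim. ∎

### Proof of Proposition 1

The model is convex, so the arithmetic mean of two hypotheses is a compromise. The frequency $e=(1,0,0)$ has $B(e)=\{p:p(1)=1/2\}$, so Strict Compromise fails. By Theorem 3, the uniform prior is not decisive.

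For a decisive prior, write

$$p=\big(\tfrac12-s,\ (\tfrac12+s)b,\ (\tfrac12+s)(1-b)\big),\qquad(s,b)\in(0,\tfrac12)\times(0,1).$$

Give $(s,b)$ a density proportional to $e^{-V_0}$, where $V_0=(1+b^2)/s$. This prior has the required support. The matrix

$$\nabla^2V_0=\begin{pmatrix}2(1+b^2)/s^3&-2b/s^2\\-2b/s^2&2/s\end{pmatrix}$$

has determinant $4/s^4$ and is positive definite. The $(b,b)$ entry of its inverse is $(1+b^2)s/2\le s$.

Each $\log p(x)$ is concave in $(s,b)$. Every posterior density is therefore proportional to some $e^{-V}$ with $\nabla^2V\succeq\nabla^2V_0$. The Brascamp–Lieb (1976) inequality states that, for a density proportional to $e^{-V}$ on an open convex set with $\nabla^2V$ positive definite,

$$\operatorname{Var}(\varphi)\le\mathbb E\big[\nabla\varphi^\top(\nabla^2V)^{-1}\nabla\varphi\big]$$

for smooth bounded $\varphi$. Hence $\operatorname{Var}(b)\le\mathbb E[s]$ under every posterior.

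Now let $|n_k|\to\infty$ and $n_k/|n_k|\to f$. If $f\ne e$, the best fit is unique: it has $p(1)=\min\{f(1),1/2\}$ and $b=f(2)/(f(2)+f(3))$. Lemma 2(b) then gives $D(\mu_{n_k})\to0$. If $f=e$, the same lemma gives $\mathbb E[s]\to0$. Then $\operatorname{Var}(b)\to0$, and again $D(\mu_{n_k})\to0$. Thus $D(\mu_n)\to0$ as $|n|\to\infty$, and Lemma 1(a) shows that the prior is decisive. ∎

### Proof of Proposition 2

(a) Take $p\ne q$, and approximate them by $p_j,q_j$ in the generating set. Put $\rho_j=\sum_x\sqrt{p_j(x)q_j(x)}$ and $r_j=\sqrt{p_jq_j}/\rho_j\in\Theta$. The limit of $\rho_j$ is less than one. For large $j$, therefore, $r_j(x)>\sqrt{p(x)q(x)}$ wherever the right side is positive. The inequality holds elsewhere because $r_j$ is positive. Theorem 2 applies.

(b) Take $r=(p+q)/2$.

(c) Under Compromise, the best fit of a positive frequency is unique, and it is continuous in the frequency by the maximum theorem. It is always a positive hypothesis, and each positive hypothesis is its own best fit. The positive hypotheses are thus a continuous image of a connected set, so their closure $\Theta$ is connected. Theorem 1 gives the first claim. When $|X|=2$, a model that is an interval is log-linear, and (a) gives the second.

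(d) The set $\Theta$ is compact, and its positive elements are dense. Take a frequency $f(i,j)=\alpha+\beta\mathbf 1_{\{i=j\}}$ with $\alpha,\beta>0$. A unique best fit would be invariant under simultaneous permutations of rows and columns. It would thus have the form $\alpha'+\beta'\mathbf 1_{\{i=j\}}$. As a matrix, this has eigenvalue $1/m$ on the constant vectors and eigenvalue $\beta'$ on their orthogonal complement. Hypotheses have rank at most two and $m\ge3$, so $\beta'=0$. The best fit would be uniform.

Choose $v\ne0$ with $\sum_iv_i=0$. For small $\varepsilon>0$, the distribution $m^{-2}(1+\varepsilon v_iv_j)$ is the average of the two product distributions

$$m^{-2}(1\pm\sqrt\varepsilon\,v_i)(1\pm\sqrt\varepsilon\,v_j).$$

The derivative of its log-likelihood at $\varepsilon=0$ is $\beta\sum_iv_i^2>0$. So the uniform distribution is not a best fit. Lemma 4(a) and Theorem 1 complete the proof. ∎

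### Proof of Theorem 4

*Step 1: Part (a) and the upper bound in (c).* Suppose an optimal plan draws again at segments with counts $n_k$, where $|n_k|\to\infty$ and $n_k/|n_k|\to f$. Lemma 1(b) gives $R(\mu_{n_k})\ge c$. By Lemma 2(b), some belief concentrated on $B(f)$ has doubt at least $c$. Hence $f$ is contested. If no frequency is contested, compactness shows that the plan is bounded.

Conversely, let $f$ be contested. For each $y$, choose $p_y\in B(f)$ at which $y$ is suboptimal. Lemma 5 applies to any prior with atoms at these points. This proves (a).

We use the following standard estimates (Cover and Thomas, 2006, Section 11.1). There are at most $(k+1)^{|X|}$ empirical frequencies of $k$ draws. Under $g$, the probability of each such frequency $f'$ lies between

$$(k+1)^{-|X|}e^{-k\,\mathrm{KL}(f'\|g)}\qquad\text{and}\qquad e^{-k\,\mathrm{KL}(f'\|g)}.\tag{7}$$

As $k\to\infty$, the frequencies compatible with $\tau_c>k$ accumulate only at contested frequencies. Since $\mathrm{KL}(\cdot\|g)$ is continuous, (7) gives the upper bound in (c).

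*Step 2: Part (b).* Let $K=\{\log p:p\in B(f)\}$. By the Stalling Lemma, it suffices to find $\ell\in\operatorname{conv}K$ such that $R>0$ on $\mathcal K(f,\ell)$.

If $K$ is affinely independent, take its average. The only belief in $\mathcal K(f,\ell)$ is then uniform on $B(f)$. It has positive doubt because $f$ is contested.

Suppose instead that each best fit has a unique optimal decision, and label the points of $K$ by these decisions. Each label class is compact, and at least two labels occur. The strictly convex function $\xi\mapsto\sum_xe^{\xi_x}$ equals one on $K$. So $K$ is exactly the set of extreme points of $\operatorname{conv}K$.

Among the faces of $\operatorname{conv}K$, including the whole set, choose a face $\Phi$ of least dimension that contains two labels. Suppose its dimension is at least two. Each unit vector parallel to $\Phi$ is maximized over $\Phi$ on a face of smaller dimension, which carries exactly one label. Assign that label to the vector. The vectors with a given label form a closed set, because the label classes are compact. Every label in $\Phi$ is assigned to some vector, because each extreme point of $\Phi$ has a supporting hyperplane in the affine hull of $\Phi$. We have partitioned a connected sphere into finitely many closed sets, at least two of them nonempty. This is impossible.

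Thus $\Phi$ is a line segment whose endpoints $\log p$ and $\log q$ have different labels. Let $\ell$ be its midpoint. A distribution on $K$ whose mean lies in a face is concentrated on that face. Hence $\mathcal K(f,\ell)=\{\frac12(\delta_p+\delta_q)\}$, and this belief has positive doubt.

*Step 3: The lower bound in (c).* Let $f$ be firmly contested, and let $S$ be the sequence obtained in Step 2. Divide it into consecutive blocks of length $L$, with empirical frequencies $f_1,f_2,\dots$.

Permute the entries within each block arbitrarily. Every initial segment of the resulting sequence has counts $m_{jL}+s$ for some $j\ge0$ and $s\in\{0,\dots,L\}^X$. By Lemmas 3(ii) and 1(c), for all sufficiently small $c$ no optimal plan stops on any of these sequences. Applying (7) to each block gives

$$\mathbb P_g(\tau_c>k)\ge\prod_{j\le\lceil k/L\rceil}(L+1)^{-|X|}e^{-L\,\mathrm{KL}(f_j\|g)}.$$

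By Lemma 3(i), for these costs,

$$\liminf_{k\to\infty}\frac1k\log\mathbb P_g(\tau_c>k)\ge-\frac{|X|\log(L+1)}L-\max_{\substack{f'\in\Delta\\\|f'-f\|_\infty\le(2|X|+2)/L}}\mathrm{KL}(f'\|g).$$

Let $c\to0$, then let $L\to\infty$, and finally optimize over $f$. ∎

### Calculation for Example 1

The regret of a plan at $p$ is $\mathbb E_p[h(y,p)+c\tau]$. Put $\delta=|p(1)-p(0)|$. Consider the plan that stops when one alternative leads by $k$ and chooses that alternative. By the gambler's ruin formulas, its regret is

$$\rho_k(\delta)=\frac\delta2(1-t_k)+\frac{ck\,t_k}\delta,\qquad t_k=\frac{(1+\delta)^k-(1-\delta)^k}{(1+\delta)^k+(1-\delta)^k},$$

extended continuously to $\delta=0$. In particular,

$$\rho_2(\delta)=\frac{\delta(1-\delta)^2+0.08}{2(1+\delta^2)}.$$

Its derivative has the sign of $1-4.16\delta+2\delta^2+\delta^4$. This polynomial is convex, positive at $0.27$, and negative at $0.28$ and at $1$. So $\rho_2$ is maximized at some $\delta^*\in(0.27,0.28)$. On that interval,

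$$\rho_2<0.105,\qquad\rho_0>0.135,\qquad\rho_1>0.108,\qquad\rho_3>0.113,$$

and $\rho_k\ge4ct_4/\delta>0.116$ for $k\ge4$.

Consider the belief that gives equal weight to the two coins with $\delta=\delta^*$. Its stopping regions are convex (Arrow, Blackwell and Girshick, 1949) and symmetric. The optimal plan that stops as early as possible therefore stops at a fixed lead. By the comparisons above, that lead is $2$.

No plan, even a randomized one, has average regret below $\rho_2(\delta^*)$ against this belief. The plan with lead $2$ has regret at most $\rho_2(\delta^*)$ at every $p$. Hence $\rho_2(\delta^*)$ is the minimax regret, and every minimax plan is optimal against this belief. Every such plan continues while the lead is at most one, so it never stops on $0,1,0,1,\dots$. ∎
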